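# On Matroid Parity and Excluded Minors

Claude

*Autonomous unpublished manuscript*

**Abstract**

The matroid parity (MP) problem needs exponentially many queries when the matroid is given by an independence oracle. We ask whether it becomes easy when one fixed matroid N is excluded as a minor. We give a polynomial-time oracle algorithm for the unweighted problem on matroids with no M(K₂,₃) minor, a class that contains all laminar matroids and also non-linear ones. Excluding M(K₂,₄), on the other hand, leaves the problem exponential. More generally, for every N apart from one six-element non-binary matroid and its dual, we determine whether the unweighted problem needs polynomially or exponentially many queries. When N has rank and corank at least two, our polynomial bounds also hold for the running time.

## 1 Introduction

Lawler [10] introduced matroid parity as a common generalisation of matching and matroid intersection. Lovász [12, 13] solved it for linear matroids. He also showed, as did Jensen and Korte [7], that no polynomial algorithm exists when an arbitrary matroid is given by an oracle.

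Kaparis, Letchford and Mourtos [8] studied the problem from the polyhedral side. They proved that one round of Chvátal–Gomory cuts yields the MP polytope when the matroid is laminar. They also showed that the same cuts leave an unbounded integrality gap on the graphic matroids M(K₂,ₖ). For k ≥ 3, no laminar matroid has such a minor. It is therefore natural to ask whether forbidding this bad example is already enough to make the problem easy, with no assumption of laminarity or representability.

We answer this question for the unweighted problem, together with its analogue for almost every other excluded minor. First, we give a polynomial-time oracle algorithm for matroids with no M(K₂,₃) minor. Second, we do the same when the excluded minor is the series extension of U₂,₄, or the dual of either of these two matroids. Third, we observe that polynomially many queries suffice when the excluded minor is a circuit plus a coloop, or its dual; here we claim no bound on the running time. Finally, we show that excluding any N that is not a minor of one of these matroids leaves the problem exponential, with one possible exception up to duality. The exception, which we leave open, is U₂,₄ with two of its elements replaced by series pairs. In particular, excluding M(K₂,ₖ) makes the problem polynomial exactly when k ≤ 3.

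Section 2 reviews the literature. Sections 3 and 4 develop the main algorithm, Section 5 treats the other easy cases, and Section 6 contains the lower bounds and the classification (Theorem 2).

Our matroid terminology follows Oxley [15]. The ground set is F, and n = |F|. We write r for rank and cl for closure. The *nullity* of a set S is |S| − r(S). A matroid is *N-free* if it has no minor isomorphic to N. Matroids are accessed through an independence oracle, and "find" always means "find in polynomial time".

## 2 Literature Review

### 2.1 Matroid parity

An MP instance consists of a matroid M and a partition of F into pairs, called *lines*. When we apply r or cl to a set of lines, we mean its union. A *matching* is a set of lines whose union is independent. The task is to compute a matching of maximum size.

Given a linear representation, the problem is solvable in polynomial time [3, 4, 13], even with weights [6]. General matroids admit an approximation scheme [11]. The algorithm of Kazda, Kolmogorov and Rolínek [9] decides whether some base is a union of lines, provided that M is a direct sum of matroids whose bases are listed explicitly.

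### 2.2 Double circuits

For s ≥ 2, let Θ(a₁, …, aₛ) be the dual of the loopless rank-two matroid whose parallel classes have sizes a₁, …, aₛ. Its circuits are the complements of the classes. For example:

- Θ(2,2,2) is M(K₂,₃).
- Θ(1,1,1,1) is U₂,₄.
- Θ(2,1,1,1) is the series extension of U₂,₄. Equivalently, it is the simple rank-three matroid with five elements and exactly one triangle.

In any set of nullity two, the union of the circuits is a matroid of this form, called a *double circuit*. If s = 2, its two circuits are disjoint. If s ≥ 3, any two of its circuits meet.

Lovász's theory [12] needs, for each double circuit with s ≥ 3, a non-loop spanned by all of its circuits. Such points exist in full linear, full algebraic and pseudomodular matroids, and they lead to a min–max formula [1, 5]. As noted in [6], turning that formula into an algorithm is a separate matter. Makai, Pap and Szabó [14] treated polymatroids in which the relevant double circuits do not occur at all. They can occur in our instances.

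### 2.3 Oracle lower bounds

A *circuit-hyperplane* is a set that is both a circuit and a hyperplane. Declaring it independent, and changing nothing else, gives another matroid, called a *relaxation*. The lower bounds in [7, 13] hide a single relaxed set, and they apply even to strongly base orderable matroids [18]. Seymour [17] used relaxations of binary spikes to show that binary matroids cannot be recognised with polynomially many queries. We use both constructions in Section 6.

## 3 Three Exchange Lemmas

The lemmas in this section hold in every matroid. They are algorithmic forms of exchange arguments due to Lovász [12, 13]; see also [16, Chapter 43].

A matching B *misses* a line h if h ⊄ cl(B). A *k-flower*, or simply a *flower*, is a set of k + 1 lines of rank 2k + 1. Its union contains exactly one circuit. The lines that meet this circuit form its *core*. We use the following facts without comment.

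- If a matching B misses h, then B + h is either a matching or a flower whose core contains h.
- Deleting a core line g from a flower leaves a matching that misses g.
- No matching contains a core. If the core of one flower lies in another flower, then the two have the same circuit and the same core.

**Lemma 1** *Let X be a matching, let Z be a set of elements with r(X ∪ Z) = 2|X| + |Z|, and let p ∈ Z. Let D be a set of lines such that r(D) > r(X ∪ Z) and every circuit in D spans p. Then we can find a matching X′ ⊆ X ∪ D with |X′| = |X| + 1 and r(X′ ∪ Z) > 2|X| + |Z|.*

**Proof.** Choose h ∈ D with h ⊄ cl(X ∪ Z). If X + h is a matching, return it. Otherwise X + h is a flower, and

r((X + h) ∪ Z) = r(X + h) + |Z|.

Its circuit therefore does not span p, so its core contains a line g ∉ D. Replace X by X + h − g. The hypotheses still hold and |X ∩ D| has increased, so we can repeat. □

**Lemma 2** *Let E′ ⊆ E be sets of lines. Suppose that, for each f ∈ E′, we know a k-flower D_f ⊆ E whose core contains f. Let B ⊆ E be a matching of size k, and let X ⊆ E′ be a matching with |X| > |B ∩ E′|. Then we can find in E either a matching of size k + 1, or a k-flower whose core meets both E′ and E ∖ E′.*

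**Proof.** We stop as soon as either object appears. Until then, adding a missed line to B gives a flower whose core lies in E′ or in E ∖ E′. Deleting a core line then restores the value of |B ∩ E′|.

We show how to decrease |X ∖ B| while preserving the hypotheses. Since these force |X ∖ B| ≥ 1, this proves the lemma. Fix f ∈ X ∖ B and repeat the following step.

If B misses a line of X, add that line to B and delete a core line outside X. This decreases |X ∖ B|.

Otherwise X ⊆ cl(B). Since r(D_f) > r(B), some h ∈ D_f is missed by B, and hence also by X. The core of B + h does not contain f, so it contains a line g ∉ D_f. There are three cases.

(i) If g ∉ X, replace B by B + h − g.

(ii) If g ∈ X, then h ∈ E′. If moreover X + h − g is a matching, exchange g for h in both B and X.

(iii) If g ∈ X and X + h − g is not a matching, then X + h ⊆ E′ is a flower whose core avoids g. The flowers X + h and B + h have different cores, so neither core lies in the other flower. Delete from each flower a core line outside the other, and take the results as the new X and B.

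Case (iii) decreases |X ∖ B|. Cases (i) and (ii) leave X ∖ B unchanged and increase |B ∩ D_f|, so they occur at most k times in succession. □

**Lemma 3** *Let E′ be a set of lines with r(E′) ≥ 2m + 2. Suppose that we know m-flowers in E′ whose cores cover E′ and form a connected hypergraph. Then we can find either*

*(a) a matching of size m + 1 in E′, or*

*(b) a set W ⊆ E′ of m + 2 lines and rank 2m + 2 that contains two distinct intersecting circuits, one of which is the circuit of a known flower.*

**Proof.** We stop as soon as (a) occurs. We maintain a matching B of size m and distinct lines e and f, all in E′, with

r(B + e + f) ≥ 2m + 2.

To start, take B from a known flower, let e be a line missed by B, and let f be a line not spanned by the flower B + e. We show how to decrease the distance between e and f in the hypergraph. Since this distance is always positive, the lemma follows.

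Let D be a known flower whose core Q contains both e and a line g that is nearer to f (possibly g = f). Since r(D) < r(B + e + f), some h ∈ B + f is not spanned by D. Then D − e + h is a flower. Let Q′ be its core, and note that h ∈ Q′. The set W = D + h contains two distinct circuits, so its rank is exactly 2m + 2.

If these circuits intersect, return W. Otherwise they are the only circuits in W. If some line meets both, deleting it from W gives (a). So assume that Q ∩ Q′ = ∅.

If f ∈ Q′, then g ≠ f and W − f − g is a matching of size m. Replace (B, e, f) by (W − f − g, g, f). This decreases the distance.

If f ∉ Q′, then Q′ avoids both e and f. Since Q′ ⊄ B, it contains a line outside B + e + f. Deleting that line from W gives an m-flower with the same circuit as D and with more lines in B + e + f. Repeat the argument with this flower in place of D. This can happen at most m + 1 times in succession. □

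## 4 Excluding M(K₂,₃)

The excluded minor enters only through the next lemma. It says that the point required by Lovász's theory is already an element of the matroid.

**Lemma 4** *Let M be M(K₂,₃)-free, and let W be a set of nullity two that contains two distinct intersecting circuits. Then we can find a non-loop p that is spanned by every circuit in W.*

**Proof.** Let U be the union of the circuits in W. Then M|U is some Θ(a₁, …, aₛ) with s ≥ 3. If every aᵢ were at least two, there would be a Θ(2,2,2) minor. So some class is a singleton {p}. The circuit U − p has rank |U| − 2 = r(U), and therefore spans p. Every other circuit in U contains p and has at least two elements. □

We first treat a special case. The idea of keeping a collection of matchings and shrinking the intersection of their spans comes from Lovász's linear algorithm [13, 16]. Here there is no ambient space in which to intersect subspaces, so we work only with the elements supplied by Lemma 4. Throughout this section, contracted elements are retained as loops, so that lines remain pairs.

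**Proposition 1** *Let M be M(K₂,₃)-free and let E be a set of lines. Let 𝓑 be a non-empty list of matchings of size k in E, such that every line of E is missed by some member of 𝓑. In polynomial time, we can find a matching of size k + 1 in E or conclude that there is none.*

**Proof.** Let K be the intersection of the sets cl(B) for B ∈ 𝓑. The algorithm runs in phases. A phase either solves the problem, or finds a matching of size k in E that does not span K. In the second case we add that matching to 𝓑, which shrinks K. There are thus at most n + 1 phases.

*Stages.* A phase builds an independent sequence p₁, p₂, … of elements of K. Write Mⱼ = M/{p₁, …, pⱼ} and kⱼ = k − j. At stage j, starting with j = 0, we have:

- for each i = 1, …, j, a kᵢ₋₁-flower Dᵢ ⊆ E of Mᵢ₋₁ whose circuit spans pᵢ in Mᵢ₋₁;
- for each B ∈ 𝓑, a subset Bʲ ⊆ B that is a matching of size kⱼ in Mⱼ.

Because the pᵢ lie in K, the closure of Bʲ in Mⱼ is contained in the closure of B in M. Hence every line of E is missed by some Bʲ.

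During stage j we work in Mⱼ. The stage *succeeds* if a matching of size kⱼ + 1 appears. Suppose for now that this does not happen. For each f ∈ E, add f to some Bʲ that misses it, and record the resulting flower. Let E₁, …, Eₛ be the components of the hypergraph formed by the cores of the recorded flowers. Fix one of the matchings Bʲ, and let mᵢ be its number of lines in Eᵢ.

Whenever we obtain a matching in some Eᵢ with more than mᵢ lines, we apply Lemma 2. Either the stage succeeds, or we record a new flower that joins two components. In the latter case we update the Eᵢ and mᵢ and resume from this point. We call this a *merge*. A stage has fewer than n merges.

Consider the matchings Bʲ, and those obtained by deleting a core line from a recorded flower. All have size kⱼ = m₁ + … + mₛ. Unless one of them allows a merge, each has exactly mᵢ lines in Eᵢ, for every i. Consequently, if a recorded flower D has its core in Eᵢ, then D ∩ Eᵢ is an mᵢ-flower with the same circuit.

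Suppose that each Eᵢ has rank at most 2mᵢ + 1. Then no matching of Mⱼ in E has more than kⱼ lines. Contracting one element costs a matching at most one line. So no matching of M in E has more than k lines, and we stop.

Otherwise, apply Lemma 3 to a component Eᵢ of larger rank. Outcome (a) allows a merge. In outcome (b), Lemma 4 gives a non-loop p spanned by every circuit in W. There are two cases.

(i) Some Bʲ ∩ Eᵢ does not span p. Apply Lemma 1 with X = Bʲ ∩ Eᵢ, Z = {p} and D = W. This gives a matching of size mᵢ + 1 in Eᵢ, which allows a merge.

(ii) Every Bʲ spans p. Then p ∈ K and kⱼ ≥ 1. Set pⱼ₊₁ = p, and let Dⱼ₊₁ be a recorded flower whose circuit lies in W. Each Bʲ becomes a flower in Mⱼ₊₁, and deleting a core line gives Bʲ⁺¹. Proceed to stage j + 1.

*Unwinding a success.* Suppose that stage j succeeds with a matching X. If j = 0, we are done. Otherwise X is a matching of size kⱼ₋₁ in Mⱼ₋₁ that does not span pⱼ ∈ K.

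In general, let i ≥ 1, and let X be a matching of size kᵢ in Mᵢ that does not span some q ∈ K. Put Z = {pᵢ, q}. In Mᵢ₋₁ we have

r(X ∪ Z) = 2kᵢ + 2 = 2kᵢ₋₁ < r(Dᵢ).

Lemma 1 gives a matching X′ of size kᵢ₋₁ in Mᵢ₋₁ with r(X′ ∪ Z) > r(X′). So X′ fails to span pᵢ or q, and both lie in K. Descending to i = 0, we obtain a matching of size k in M that does not span K. This ends the phase.

A phase has at most k + 1 stages, so the total time is polynomial. □

We now remove the assumption that every line is missed.

**Theorem 1** *The unweighted MP problem on M(K₂,₃)-free matroids can be solved in polynomial time with an independence oracle.*

**Proof.** Given a matching B of size k, we must find a larger one or conclude that there is none. We maintain a set R of lines, initially empty, and write B₀ = B ∖ R. Call a matching B′ *admissible* if |B′| = k and B₀ ⊆ B′ ⊆ B₀ ∪ R. Enlarging R preserves admissibility. We also maintain a list 𝓑 of admissible matchings, initially {B}, such that each line of R is missed by a member.

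If a member of 𝓑 misses a line outside R, add that line to R. Once every member spans every line outside R, run the following tests. Each is an application of Proposition 1 with E = R.

*Test 1.* In M/B₀, look for a matching of size k − |B₀| + 1, starting from the sets B′ ∖ B₀ with B′ ∈ 𝓑. If one is found, adding B₀ gives a matching larger than B.

*Test 2.* For each line f ∉ R and each element p ∈ f with p ∉ cl(B₀ − f), contract B₀ − f and p, and look for a matching of size k − |B₀ − f|.

Test 2 needs starting matchings with one line fewer. If f ∈ B₀, use the sets B′ ∖ B₀. If f ∉ B₀, these sets are flowers in the contraction, and we delete a core line from each. In both cases the contracted elements lie in cl(B′), so each line of R is still missed by a starting matching.

If Test 2 finds a matching X, then X ∪ (B₀ − f) is a matching of M of size k that misses f. It is admissible for R + f. We add it to 𝓑, add f to R, and begin again. This happens at most n times.

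It remains to show that B is maximum when all tests fail. Suppose that Y is a larger matching. Among all admissible matchings, choose B′ with |B′ ∩ Y| maximum. Some line f ∈ Y is missed by B′.

If f ∉ R, then B′ ∖ B₀ solves Test 2 for f and one of its elements. So f ∈ R. Since Test 1 failed, B′ + f is a flower, and its core contains a line g ∉ Y. The matching B′ + f − g misses g. If g ∈ B₀, its lines in R solve Test 2 for g and one of its elements. If g ∉ B₀, it is admissible and has more lines in Y than B′ does. Both cases are contradictions. □

The class in Theorem 1 contains every matroid of rank at most three, including non-linear ones such as the non-Pappus matroid. It is closed under direct sums and parallel extensions, since M(K₂,₃) is connected and simple.

It is also closed under truncation. Indeed, a minor of a truncation is a truncation (possibly trivial) of a minor. A matroid that truncates to M(K₂,₃) has six elements and at least two circuits, so it has rank four and equals M(K₂,₃). Every laminar matroid can be built from coloops by direct sums and truncations [2, Theorem 1.5], so the class contains all laminar matroids.

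The following example shows that the polyhedral description in [8] does not extend to this class.

**Example 1** Take the graphic matroid of K₄ minus an edge, with triangles {p, a, b} and {p, c, d}, and add a coloop q. This matroid is M(K₂,₃)-free. With lines {a, b}, {c, d} and {p, q}, a maximum matching has one line.

Now give each line the value ½. Every non-trivial rank inequality and every bound has positive slack. A sum of such constraints with even coefficients has integral slack at this point, and hence slack at least one. The point therefore satisfies all {0, ½}-cuts, although its value is 3/2. □

## 5 The Other Easy Cases

We next exclude Θ(2,1,1,1). This class contains all binary matroids, so it is not covered by Theorem 1.

**Lemma 5** *A simple connected Θ(2,1,1,1)-free matroid is binary or uniform.*

**Proof.** We start with a claim. Let U be a uniform matroid of rank ρ ≥ 2 and corank at least two. Suppose that U + e is a Θ(2,1,1,1)-free extension of the same rank, in which e is not a loop. We claim that either e is parallel to an element of U, or U + e is uniform.

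If not, there is a circuit Y + e with 2 ≤ |Y| ≤ ρ − 1. Choose distinct a, b ∈ Y, extend Y to a set Y′ ⊆ U of size ρ − 1, and contract Y′ − a − b. In the resulting rank-three matroid, {a, b, e} is a triangle, and no three of the remaining elements of U are collinear. Let c, d and d′ be three of these elements other than a and b. At most one of {c, d, e} and {c, d′, e} is a triangle, so we may assume that the first is not. Then {a, b, c, d, e} is a copy of Θ(2,1,1,1). This proves the claim.

Now let M be as in the lemma, and non-binary. By Tutte's theorem it has a U₂,₄ minor. Restoring the contracted elements, taken to be independent, gives a double circuit with at least four classes. All of these classes must be singletons. So M has a uniform restriction of rank and corank at least two. Let U be the ground set of a maximal one. By the claim, U is a flat.

Suppose that U ≠ F. Since M is connected, some circuit Z of M/U is independent in M. Since U is a flat, Z has two distinct elements e and e′. Restrict M to U ∪ Z and contract Z − e − e′. In this minor, {e, e′} is a series pair, and contracting e′ gives an extension of M|U, of the same rank, by the non-loop e. By the claim, that extension has a U₂,₄ minor containing e. Retaining e′ gives a Θ(2,1,1,1) minor, a contradiction. □

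**Proposition 2** *The unweighted MP problem on Θ(2,1,1,1)-free matroids can be solved in polynomial time with an independence oracle.*

**Proof.** Take the simplification of a component, and choose a base. If two fundamental circuits are spanning, this matroid is not binary, and so it is uniform by Lemma 5. Otherwise it is not a uniform matroid of corank at least two, and so it is binary. Represent it by a Vandermonde matrix in the first case, and by its fundamental-circuit matrix in the second.

Together these matrices give a representation of M over a field of characteristic two with O(n) elements. Now apply Lovász's algorithm [13]. □

**Proposition 3** *Theorem 1 and Proposition 2 remain true when the excluded minor is replaced by its dual.*

**Proof.** Let N be Θ(2,2,2) or Θ(2,1,1,1), and suppose that the dual M\* is N-free. Form the direct sum of M\* with one parallel pair {e′, e″} for each e ∈ F. This matroid is N-free, because N is connected. Give it the lines {e, e′} for e ∈ F, and {e″, f″} for each original line {e, f}.

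A matching in the new instance corresponds to a set X of original lines, together with an independent set of M\* that avoids them. For a given X, the largest size available is

|X| + r\*(F ∖ X) = r\*(F) + r(X) − |X|,

where r\* is the dual rank. We can therefore find a set X that maximises r(X) − |X|. This maximum is at least the size of any matching of M. If Y is an inclusion-maximal matching inside X, then r(X) ≤ 2|Y| + |X ∖ Y|, so |Y| ≥ r(X) − |X|. Hence Y is a maximum matching. □

Let Cₖ⁺ denote the direct sum of a k-element circuit and a coloop.

**Proposition 4** *For fixed k, if M or M\* is Cₖ⁺-free, then polynomially many queries determine M.*

**Proof.** An oracle for M simulates one for M\*, so assume that M is Cₖ⁺-free. A non-spanning circuit with at least k elements, together with an element outside its closure, would give a Cₖ⁺ minor. Hence a set is independent exactly when it has at most r(F) elements and contains no circuit with fewer than k elements. It suffices to compute r(F) and to query all sets of size less than k. □

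## 6 Lower Bounds and the Classification

We use two families of instances. For each t ≥ 2, both have 2t lines and rank 2t.

The first is the construction from [7, 13]. The bases of Λₜ are the sets of size 2t that are not unions of lines. There is no matching of size t, and every union of t lines is a circuit-hyperplane.

The second is a binary spike Σₜ. Take vectors x₁, …, x₂ₜ, z over GF(2) whose only linear relation is x₁ + … + x₂ₜ = 0. The elements of Σₜ are the vectors xᵢ and yᵢ = xᵢ + z. Its lines are

{x₂ⱼ₋₁, x₂ⱼ} and {y₂ⱼ₋₁, y₂ⱼ} (j = 1, …, t).

The set {x₁, …, x₂ₜ} is a circuit-hyperplane. Adding z to an even number of the xᵢ, while fixing z, defines an automorphism. Hence each of the 2ᵗ ways of choosing one line for every j gives a circuit-hyperplane. Two lines with the same j have a dependent union. So again there is no matching of size t.

In both families, relaxing a circuit-hyperplane that is a union of lines creates a matching of size t. Let 𝓗₁ consist of all minors of the matroids Λₜ and of these single relaxations. Define 𝓗₂ in the same way from Σₜ.

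**Lemma 6** *If N ∉ 𝓗₁ ∩ 𝓗₂, then the unweighted MP problem on N-free matroids needs Ω(2^(n/4)) queries, even for randomised algorithms with bounded error.*

**Proof.** One of the two families, with all its relaxations, is N-free. Its unrelaxed member has n = 4t elements. It must be distinguished from at least 2ᵗ relaxations, each of which changes the answer to a single query, and these queries are distinct. This is an unstructured search among 2ᵗ items. □

It remains to identify the common minors. A *non-base* is a dependent set whose size equals the rank of the matroid.

**Lemma 7** *(a) If N ∈ 𝓗₁ and X, Y, Z are non-bases of N, then |X ∖ Y| and |(X ∩ Y) ∖ Z| are even.*

*(b) If N ∈ 𝓗₂ is non-binary, then it has a base H such that N∖e is binary for all e ∈ H, and N/e is binary for all e ∉ H.*

**Proof.** Write N = M/C∖D, where M is one of the defining matroids, C is independent and D is coindependent.

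In (a), the sets X ∪ C, Y ∪ C and Z ∪ C are non-bases of M, and hence unions of lines. So are the two differences.

In (b), M is the relaxation of Σₜ at some set H₀. For e ∈ H₀ we have M∖e = Σₜ∖e, and for e ∉ H₀ we have M/e = Σₜ/e. All of these are binary. Since N is not, we have C ⊆ H₀ and D ∩ H₀ = ∅. Take H = H₀ ∖ C. □

**Proposition 5** *If N ∈ 𝓗₁ ∩ 𝓗₂, then N or N\* is either Θ(2,2,1,1) or a minor of one of Θ(2,2,2), Θ(2,1,1,1) and the matroids Cₖ⁺.*

**Proof.** The evenness of |X ∖ Y| and the property in Lemma 7(b) are both preserved by duality. These are the only facts we use when the rank is at most two, so the same arguments cover corank at most two.

If N has rank zero, then N\* is a minor of a circuit. If N has rank one, its non-bases are its loops, so it has at most one loop. Then N\* is a minor of some Cₖ⁺. We may thus assume that the rank and corank are at least two.

Suppose that N has rank two. No two dependent pairs share exactly one element. So N is loopless, and its parallel classes have size at most two. If there are at most three classes, then N\* is a minor of Θ(2,2,2). Otherwise N is non-binary, and deleting either element of the base H leaves at most three classes. There are then exactly four classes, at least two of which are singletons. Hence N\* is Θ(2,2,1,1) or a minor of Θ(2,1,1,1). In particular, U₂,₅ ∉ 𝓗₁ ∩ 𝓗₂.

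Finally, suppose that the rank and corank are both at least three. Passing to a minor, assume that N has rank three and six elements. By Lemma 7(a), two distinct non-bases share exactly one element, and any third non-base contains that element. Three non-bases would therefore cover seven elements. So there are at most two, and some element e lies in none of them. Then N/e is U₂,₅, a contradiction. □

**Theorem 2** *Let N be a fixed matroid other than Θ(2,2,1,1) and its dual. Consider the unweighted MP problem on N-free matroids given by an independence oracle.*

*(a) If N or N\* is a minor of M(K₂,₃) or of Θ(2,1,1,1), the problem can be solved in polynomial time.*

*(b) If N or N\* is a minor of some Cₖ⁺, it can be solved with polynomially many queries.*

*(c) Otherwise it needs Ω(2^(n/4)) queries, even with randomisation.*

**Proof.** If N is a minor of N′, every N-free matroid is N′-free. Thus (a) follows from Theorem 1 and Propositions 2 and 3, and (b) follows from Proposition 4. Part (c) follows from Lemma 6 and Proposition 5. □

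Case (b) arises only when N has rank or corank at most one. Among matroids of rank and corank at least two, exactly nine fall under (a). They are the self-dual matroids Θ(2,2), Θ(2,1,1) and U₂,₄, together with Θ(2,2,1), Θ(2,1,1,1), Θ(2,2,2) and their duals.

Since Θ(2,2,1,1) is non-binary, the classification of query complexity is complete for binary N, and in particular for graphic N. As M(K₂,ₖ) has rank k + 1 and corank k − 1, we obtain the answer to our opening question.

**Corollary 1** *The unweighted MP problem on M(K₂,ₖ)-free matroids can be solved in oracle polynomial time if k ≤ 3, and needs exponentially many queries if k ≥ 4.*

Three questions remain open. The first is the case Θ(2,2,1,1), which belongs to both 𝓗₁ and 𝓗₂, so that neither of our lower bounds applies. The second is whether polynomial time can be achieved in Theorem 2(b). The third is whether Theorem 1 extends to the weighted problem.
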